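\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp conditions for the linear convergence of splitting methods when only the composite operator is monotone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen and Pan proved the linear convergence of several splitting methods for $0\in(\cA+\cB+\cC)z$ when $\cA,\cB$ are maximal monotone, one of them is Lipschitz, $\cC$ is cocoercive and the sum is metrically subregular. We determine how much of this survives, for a constant relaxation parameter $\lambda\in(0,2)$, when only the sum is maximal monotone. Let $\kappa$ be the subregularity constant, let $\cA$ or $\cB$ be $L_D$-Lipschitz, let $\cC$ be $L_C$-Lipschitz, and let $\tau$ be the fractional part of $1/\lambda$. If
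\[
 \kappa\big(2\lambda\tau(1-\tau)L_D+L_C\big)<1-\lambda/2,
\]
then the Davis--Yin method converges locally linearly for all small stepsizes. If the reverse strict inequality holds, there is one planar problem on which it fails for every small stepsize and every starting point other than the solution. In particular, small stepsizes guarantee local convergence of the generalized Douglas--Rachford method for all $\kappa$ and $L_D$ if and only if $1/\lambda$ is an integer. For the classical Douglas--Rachford method, with a unique solution and the Lipschitz operator treated first, we find the exact range of stepsizes that guarantee convergence.
\end{abstract}

\section{Introduction}\label{sec1}

Let $\mathbb{Z}$ be a Euclidean space. This paper concerns the composite inclusion
\begin{equation}\label{problem}
 0\in\cF z,\qquad \cF:=\cA+\cB+\cC,
\end{equation}
and the Davis--Yin iteration \cite{DY17}
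\begin{equation}\label{method}
 z^k=\cJ_{\gamma\cB}x^k,\qquad
 y^k=\cJ_{\gamma\cA}(2z^k-x^k-\gamma\cC z^k),\qquad
 x^{k+1}=x^k+\lambda(y^k-z^k).
\end{equation}
Here $\cJ_{\gamma\cA}=(\cI+\gamma\cA)^{-1}$, and the stepsize $\gamma>0$ and relaxation parameter $\lambda\in(0,2)$ are constant. The iteration contains the generalized proximal point algorithm (PPA, $\cB=\cC=0$), relaxed forward-backward splitting (FBS, $\cB=0$) and generalized Douglas--Rachford splitting (DRS, $\cC=0$); see \cite{LM79,EB92}.

Shen and Pan \cite{SP15} proved that these four methods converge linearly when $\cF$ is metrically subregular and one of $\cA,\cB$ is Lipschitz. Their regularity hypothesis is placed on the composite operator, whereas other analyses place it on a summand \cite{Gis17,MV18} or on the iteration map \cite{LFP16,PVZ21}. Their monotonicity hypothesis, however, is still placed on each summand. It is natural to ask whether it can be moved to $\cF$ as well. A convex-concave function may split into convenient terms that are not convex-concave, and a positive semidefinite matrix may split into convenient indefinite pieces. Moreover, the Fej\'er inequality for Tseng's method \cite{Tse00} uses only the monotonicity of the sum and the Lipschitz continuity of one summand.

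Several results on DRS with nonmonotone summands are known. For minimization problems with an $L$-smooth term, descent arguments apply \cite{LP16}, and they cover every $\lambda\in(0,2)$ when $\gamma L<1-\lambda/2$ \cite{TP20}. These arguments need an objective function. Guo, Han and Yuan \cite{GHY17} and Dao and Phan \cite{DP19} let the strong convexity or monotonicity of one summand compensate for the deficit of the other. Evens et al.\ \cite{EPLP23} and Alcantara, Dao and Takeda \cite{ADT26} extend this to semimonotone operators; see also \cite{Alc26} for linear rates of nonmonotone proximal point methods under subregularity. This line of work assumes a quadratic inequality for each summand or for an associated primal-dual operator. Luke, Thao and Tam \cite{LTT18} allow an error bound to compensate for a small violation of averagedness. In our setting, estimating the two reflections separately gives a violation of order $\gamma$, while the error bound gives a gain of order $\gamma^2$. We know of no earlier result that settles the question above.

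The answer depends on the arithmetic of $\lambda$. Suppose that $\cF$ is maximal monotone and subregular with constant $\kappa$, that one of $\cA,\cB$ is $L_D$-Lipschitz, and that $\cC$ is $L_C$-Lipschitz. Write $1/\lambda=N+\tau$ with $N$ an integer and $0\le\tau<1$, and put
\begin{equation}\label{sigma}
 \delta:=2\lambda\tau(1-\tau),\qquad
 \sigma:=\lambda\big(2-\lambda-2\kappa(\delta L_D+L_C)\big).
\end{equation}
Our main results are the following.
\begin{itemize}
\item If $\sigma>0$, then \eqref{method} converges locally linearly for small $\gamma$, and its worst-case rate is $1-\sigma\gamma^2/(2\kappa^2)+o(\gamma^2)$ as $\gamma\to0$ (Theorems \ref{th-upper} and \ref{th-lower}).
\item There is one planar problem on which, for each $\lambda$ with $\sigma<0$, the method fails for all small $\gamma$ and all starting points other than the solution (Theorem \ref{th-universal}).
\item Consequently, DRS has a stepsize that guarantees convergence for each pair $(\kappa,L_D)$ exactly when $\lambda\in\{1,\frac12,\frac13,\dots\}$ (Theorem \ref{th-integer}). So under-relaxation can destroy convergence. For strongly monotone $\cF$, these same values of $\lambda$ allow stepsizes of a larger order than all others (Theorem \ref{th-strong}).
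\item For DRS with $\lambda=1$, Lipschitz $\cB$ and a unique solution, the exact stepsize threshold is given in Theorem \ref{th-exact}.
\end{itemize}
The term $\delta L_D$ is absent when the Lipschitz summand is affine, so it cannot be detected by a spectral analysis of linear problems. We do not decide the borderline case $\sigma=0$.

\section{Preliminaries}\label{sec2}

We use the following standard facts \cite{BC17}. A maximal monotone operator has a closed graph and a closed convex set of zeros, and its resolvents are nonexpansive maps defined on all of $\mathbb{Z}$. It remains maximal monotone when an everywhere defined monotone Lipschitz map is added. We also use Kirszbraun's theorem \cite{Kir34}: a Lipschitz map from a subset of $\mathbb{Z}$ into $\mathbb{Z}$ extends to $\mathbb{Z}$ with the same constant.

\begin{definition}
The operator $\cF$ is metrically subregular at $(z^*,0)\in\operatorname{gph}\cF$ with constant $\kappa>0$ if, on some neighborhood $U$ of $z^*$,
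\begin{equation}\label{subreg}
 \dist(z,\cF^{-1}(0))\le\kappa\dist(0,\cF z).
\end{equation}
It is globally subregular if one can take $U=\mathbb{Z}$.
\end{definition}

The following assumption is in force throughout.
\begin{description}
\item[(H)] $\cF$ is maximal monotone and has a zero. The map $\cC:\mathbb{Z}\to\mathbb{Z}$ is $L_C$-Lipschitz. One of $\cA,\cB$, denoted by $\cD$, is an $L_D$-Lipschitz map $\mathbb{Z}\to\mathbb{Z}$. With $L:=L_D+L_C$, the stepsize satisfies $\ell:=\gamma L<1$.
\end{description}
Unless a position is specified, every statement holds both for $\cD=\cB$ and for $\cD=\cA$. Note that $0\le\delta<1$ and $\sigma\le1$.

\begin{lemma}\label{lem-defined}
In \eqref{method}, the points $z^k,y^k,x^{k+1}$ are well defined Lipschitz functions of $x^k$. For $z^*\in\cF^{-1}(0)$, put $x^*=z^*+\gamma\cB z^*$ if $\cD=\cB$, and $x^*=z^*-\gamma(\cA+\cC)z^*$ if $\cD=\cA$. Then $x^k=x^*$ gives $z^k=y^k=z^*$.
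\end{lemma}

To treat both positions of $\cD$ at once, define
\[
\begin{array}{llll}
 \epsilon=1, & (p^k,q^k)=(z^k,y^k), & c^k=\gamma(\cC y^k-\cC z^k) & \text{if }\cD=\cB,\\[2pt]
 \epsilon=-1, & (p^k,q^k)=(y^k,z^k), & c^k=\gamma\lambda^{-1}(\cC z^{k+1}-\cC z^k) & \text{if }\cD=\cA.
\end{array}
\]
Thus $p^k$ is the output of the resolvent of $\cD$. Put
\[
 e^k=z^k-y^k,\qquad u^k=q^k+e^k,\qquad
 v^k=e^k+\gamma(\cD q^k-\cD p^k)+\gamma(\cC q^k-\cC z^k),
\]
so that $p^k=q^k+\epsilon e^k$. For any sequence we write $\Delta a^k=a^{k+1}-a^k$.

Except in Section \ref{sec-lower}, $O(t)$ denotes a scalar or vector whose norm is at most $t$ times a constant depending only on $\lambda$. Such estimates are asserted for $\ell$ below a positive constant depending only on $\lambda$.

\begin{lemma}\label{lem-basic}
The following statements hold for all $k\ge0$.
\begin{description}
\item[(a)] $v^k\in\gamma\cF q^k$, and
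\begin{equation}\label{identity}
 \Delta u^k=-\lambda v^k+\lambda\gamma(\cD q^k-\cD p^k)-\epsilon\gamma(\cD p^{k+1}-\cD p^k)+\lambda c^k.
\end{equation}
\item[(b)] $e^k=v^k+O(\ell\|v^k\|)$ and $\Delta u^k=-\lambda v^k+O(\ell\|v^k\|+\ell\|\Delta v^k\|)$.
\item[(c)] $\|v^{k+1}\|^2\le\|v^k\|^2-\frac{2-\lambda}{2\lambda}\|\Delta v^k\|^2+O(\ell^2\|v^k\|^2)$.
\end{description}
\end{lemma}

Both lemmas are proved in the Appendix. Part (c) is a perturbed form of the familiar monotonicity of the fixed-point residual \cite{DY14}. It matters that the perturbation is quadratic in $\ell$.

\section{Convergence and divergence of several splitting algorithms}\label{sec3}

The first two subsections treat the general iteration \eqref{method}. The last two specialize to DRS.

\subsection{Linear convergence of the three-operator algorithm}\label{sec-upper}

The reason for the arithmetic is as follows. The sequence $\{p^k\}$ advances by about $-\lambda v^k$ per step, and $q^k-p^k$ is about $-\epsilon v^k$. So $q^k$ lies close to the polygon through the points $p^j$, at the fractional index $k+\epsilon/\lambda$. The next lemma shows that, after a change of variable, $\cD$ enters the iteration only through its linear interpolation error at that index.

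For $k\ge N+1$, let $I_k=\{j:|j-k|\le N+1\}$ and
\[
 V_k^2=\sum_{j\in I_k}\|\Delta v^j\|^2,\qquad
 W_k^2=\|v^k\|^2+V_k^2,\qquad
 G_k=\sum_{j\in I_k}\|v^j\|^2.
\]
Then $G_k=O(W_k^2)$. Summing Lemma \ref{lem-basic}(c) over $I_k$ gives
\begin{equation}\label{G}
 G_{k+1}\le G_k-\tfrac{2-\lambda}{2\lambda}V_k^2+O(\ell^2W_k^2).
\end{equation}

\begin{lemma}\label{lem-corrected}
For $k\ge N+1$ there are vectors $w^k,g^k$ such that
\begin{gather}
 w^{k+1}=w^k-\lambda(v^k-g^k),\qquad w^k=q^k+v^k+O(\ell W_k),\label{w}\\
 \|g^k\|\le\gamma(\delta L_D+L_C)\|v^k\|+O(\ell V_k+\ell^2W_k).\label{g}
\end{gather}
\end{lemma}

\begin{proof}
Put $R_k=V_k+\ell W_k$. For $j\in I_k$, Lemma \ref{lem-basic}(b) shows that $e^j$ and $e^{j+1}$ equal $v^k+O(R_k)$, and that $\Delta u^j=-\lambda v^k+O(R_k)$. The points $p^j$ and $z^j$ differ from $u^j$ by fixed multiples of $e^j$. Hence
\begin{equation}\label{increments}
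 \Delta p^j=-\lambda v^k+O(R_k),\qquad \Delta z^j=-\lambda v^k+O(R_k)\qquad(j\in I_k).
\end{equation}
Because $\lambda(N+\tau)=1$, the Laurent polynomial
\[
 \lambda\big((1-\tau)S^{\epsilon N}+\tau S^{\epsilon(N+1)}-1\big)-\epsilon(S-1)
\]
and its derivative vanish at $S=1$. It therefore equals $(S-1)^2\sum_{|j|\le N+1}r_jS^j$, with coefficients $r_j$ depending only on $\lambda$ and $\epsilon$. Let $b^j=\gamma\cD p^j$ and define
\[
 w^k=u^k-\sum_{|j|\le N+1}r_j\Delta b^{k+j},\qquad
 g^k=\gamma\cD q^k-(1-\tau)b^{k+\epsilon N}-\tau b^{k+\epsilon(N+1)}+c^k.
\]
Reading $S$ as the shift of the sequence $\{b^j\}$, we obtain the first equation of \eqref{w} from \eqref{identity}. The second follows from $u^k=q^k+e^k$ and $\Delta b^j=O(\ell W_k)$ for $j\in I_k$.

By \eqref{increments},
\[
 p^{k+\epsilon j}-q^k=\epsilon(1-j\lambda)v^k+O(R_k)\qquad(j=N,\,N+1).
\]
The two values of $|1-j\lambda|$ are $\lambda\tau$ and $\lambda(1-\tau)$. Thus
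\[
 \|g^k-c^k\|\le\gamma L_D\big((1-\tau)\lambda\tau+\tau\lambda(1-\tau)\big)\|v^k\|+O(\ell R_k).
\]
In both positions of $\cD$ we also have $\|c^k\|\le\gamma L_C\|v^k\|+O(\ell R_k)$. This proves \eqref{g}.
\end{proof}

If $g^k$ were zero, \eqref{w} would be a relaxed hybrid proximal extragradient step in the sense of Solodov and Svaiter \cite{SS99}. The proof below starts from their type of estimate and uses subregularity to absorb $g^k$.

\begin{theorem}\label{th-upper}
For each $\lambda\in(0,2)$ there is $K\ge1$, depending only on $\lambda$, with the following property. Assume {\rm(H)}, let $\cF$ be metrically subregular at $(z^*,0)$ with constant $\kappa$, and suppose that $K\gamma L(1+\kappa L)<\sigma$. Put
\[
 \varrho=\sqrt{1-\frac{\gamma^2\big(\sigma-K\gamma L(1+\kappa L)\big)}{(\kappa+K\gamma)^2}}.
\]
\begin{description}
\item[(a)] There is $M>0$ such that, for all $x^0$ near $x^*$, the sequence $\{x^k\}$ has a limit $x^\infty$ and
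\[
 \|x^k-x^\infty\|\le M\varrho^k\|x^0-x^*\|.
\]
The sequences $\{y^k\}$ and $\{z^k\}$ converge R-linearly, with rate $\varrho$, to a common zero of $\cF$.
\item[(b)] If $\cF$ is globally subregular with constant $\kappa$, this holds for every $x^0\in\mathbb{Z}$.
\end{description}
\end{theorem}

\begin{proof}
The hypothesis gives $\ell<1/K$, so the preceding estimates apply if $K$ is large.

\medskip\noindent
{\bf Step 1: the distance.} Let $\zeta^k$ be the projection of $w^k$ onto $\cF^{-1}(0)$, and let $d_k=\|w^k-\zeta^k\|$. Expand $\|w^{k+1}-\zeta^k\|^2$ by \eqref{w}. Since $g^k=O(\ell W_k)$, we get
\begin{equation}\label{distance}
 d_{k+1}^2\le d_k^2-2\lambda\langle v^k,q^k-\zeta^k\rangle-\lambda(2-\lambda)\|v^k\|^2+2\lambda d_k\|g^k\|+O(\ell W_k^2).
\end{equation}
The inner product is nonnegative because $\cF$ is monotone. Suppose that $q^k\in U$. Then \eqref{subreg} and \eqref{w} give
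\begin{equation}\label{d}
 d_k\le(\kappa/\gamma)\|v^k\|+O(W_k).
\end{equation}
Put $m=1+\kappa/\gamma$ and $\beta=\ell(1+\kappa L)$, so that $m\ell^2\le\beta$. By \eqref{g} and \eqref{d},
\[
 d_k\|g^k\|\le\kappa(\delta L_D+L_C)\|v^k\|^2+O\big(\ell W_k^2+m\ell V_kW_k+m\ell^2W_k^2\big).
\]
Now use $2\ell V_kW_k\le V_k^2+\ell^2W_k^2$, $\|v^k\|^2=W_k^2-V_k^2$ and $\sigma\le1\le m$. For some $K_1>0$ depending only on $\lambda$,
\begin{equation}\label{descent}
 d_{k+1}^2\le d_k^2-\sigma W_k^2+K_1mV_k^2+O(\beta W_k^2).
\end{equation}

\noindent
{\bf Step 2: a Lyapunov function.} Let $\Phi_k=d_k^2+\frac{2\lambda}{2-\lambda}K_1mG_k$. The terms in $V_k^2$ cancel between \eqref{G} and \eqref{descent}. Together with \eqref{d} and $G_k=O(W_k^2)$, this yields, for $K$ large,
\begin{equation}\label{Phi}
 \Phi_{k+1}\le\Phi_k-(\sigma-K\beta)W_k^2,\qquad \Phi_k\le(\kappa/\gamma+K)^2W_k^2.
\end{equation}
Hence $\Phi_{k+1}\le\varrho^2\Phi_k$ and $W_k^2\le\Phi_k/(\sigma-K\beta)$ whenever $k\ge N+1$ and $q^k\in U$.

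\medskip\noindent
{\bf Step 3: convergence.} By Lemma \ref{lem-defined}, the quantities $\sqrt{\Phi_{N+1}}$ and $\|e^0\|,\dots,\|e^N\|$ are at most a constant times $\|x^0-x^*\|$. So there is $M_1$, independent of $k$ and $x^0$, such that $q^0,\dots,q^k\in U$ implies
\[
 \|e^j\|\le M_1\varrho^j\|x^0-x^*\|\quad(j\le k),\qquad
 \|x^{k+1}-x^*\|\le\Big(1+\frac{\lambda M_1}{1-\varrho}\Big)\|x^0-x^*\|.
\]
If $x^0$ is close enough to $x^*$, or if $U=\mathbb{Z}$, Lemma \ref{lem-defined} and induction show that all $q^k$ lie in $U$. Summing $\Delta x^j=-\lambda e^j$ gives the claim for $\{x^k\}$, and Lemma \ref{lem-defined} transfers it to $\{y^k\}$ and $\{z^k\}$. Their common limit is a zero of $\cF$, because $v^k\in\gamma\cF q^k$ and $v^k\to0$.
\end{proof}

The solution need not be unique. For the generalized PPA we have $\sigma=\lambda(2-\lambda)$, and $1-\varrho$ agrees to leading order with \cite[Theorem 3.1]{SP15}.

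\begin{remark}\label{rem-affine}
The proof of Lemma \ref{lem-corrected} gives $q^k-(1-\tau)p^{k+\epsilon N}-\tau p^{k+\epsilon(N+1)}=O(R_k)$. If $\cD$ is affine, then \eqref{g}, and hence Theorem \ref{th-upper}, hold with $\delta$ replaced by $0$ for every $\lambda$.
\end{remark}

\subsection{A matching lower bound}\label{sec-lower}

We identify $\mathbb{R}^2$ with $\mathbb{C}$. In the example, $\cF$ generates a rotation and $\cD$ has a radial ripple whose period equals the length of one step. The ripple pushes the iterates outward when the points $p^k$ sit in its troughs and the points $q^k$ on its crests. A small tangential ripple forces every orbit into this position. The latter device is the classical phase locking of circle maps \cite{Arn88}.

\begin{theorem}\label{th-lower}
Fix $\lambda\in(0,2)$, $\kappa,\eta>0$ and $L_D,L_C\ge0$. For every sufficiently small $\gamma$ there are $\mu\in[1/\kappa,2/\kappa]$ and a positively homogeneous $L_D$-Lipschitz map $\cD$ on $\mathbb{C}$ with the following property. If $\cF z=-i\mu z$, $\cC z=-iL_Cz$ and the remaining summand is $\cF-\cD-\cC$, then every sequence generated by \eqref{method} satisfies
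\begin{equation}\label{lower}
 |x^k|\ge\frac12\exp\Big(-\frac{(\sigma+\eta)\gamma^2}{2\kappa^2}\,k\Big)|x^0|\qquad(k\ge0).
\end{equation}
Here $\cF$ is maximal monotone and globally subregular with constant $\kappa$, and its only zero is $0$.
\end{theorem}

\begin{proof}
Fix $\xi\in(0,1/4)$ with $24\kappa\xi L_D<\eta$. In this proof the constants in $O(\cdot)$ may depend on $\lambda,\kappa,L_D,L_C,\xi$, but not on $\gamma$, $k$ or $x^0$.

\medskip\noindent
{\bf Step 1: the operator.} Suppose first that $\delta L_D>0$. Let $t\in\{\tau,1-\tau\}$ be the fractional part of $\epsilon/\lambda$, and put
\[
 L'=(1-2\xi)L_D,\qquad a=(2t-1)L',\qquad \omega=\lambda\xi L_D\sin(\pi t)/\pi>0.
\]
Let $\psi_1$ be the continuous $1$-periodic function with $\psi_1(0)=0$ whose slope is $L'-a$ on $(0,t)$ and $-L'-a$ on $(t,1)$. Let
\[
 \psi_2(\phi)=-\frac{\xi L_D}{2\pi}\sin(2\pi\phi-\pi t),\qquad
 \psi=\psi_1+i\psi_2,\qquad
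 \Psi(\phi)=\lambda\big(\psi(\phi+\epsilon/\lambda)-\psi(\phi)\big).
\]
Then $\re\Psi(0)=2\lambda t(1-t)L'=\delta L'$, and $\re\Psi$ is $4L_D$-Lipschitz. Therefore
\begin{equation}\label{Psi}
 \re\Psi(\phi)\ge(\delta-6\xi)L_D\quad\text{if $\phi$ is within $\xi$ of an integer.}
\end{equation}
Also $\im\Psi(\phi)=-\omega\cos2\pi\phi$. If $\delta L_D=0$, take instead $\psi=\Psi=0$ and $a=\omega=0$. In both cases define
\[
 h=\frac{2\pi}{\lfloor2\pi\kappa/(\lambda\gamma)\rfloor},\qquad
 \mu=\frac{h(1+\gamma\omega\cos\pi\xi)}{\lambda\gamma},\qquad
 \cD z=z\Big(-ia+h\,\psi\big(\tfrac{\arg z}{h}\big)\Big),\quad \cD0=0.
\]
The map $\cD$ is well defined because $2\pi/h$ is an integer. Moreover $h=\lambda\gamma/\kappa+O(\gamma^2)$ and $1/\kappa\le\mu\le1/\kappa+O(\gamma)$. In the polar frame $(z/|z|,iz/|z|)$, the derivative of $\cD$ is almost everywhere
\[
 \begin{pmatrix}0&a+\psi_1'\\-a&0\end{pmatrix}+\begin{pmatrix}0&0\\0&\psi_2'\end{pmatrix}+O(h).
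\]
When $\delta L_D>0$, its norm is at most $L'+\xi L_D+O(h)\le L_D$ for small $\gamma$. Otherwise $\cD=0$. So $\cD$ is $L_D$-Lipschitz.

\medskip\noindent
{\bf Step 2: one iteration.} Let $x^0\ne0$. All the operators are Lipschitz and vanish at $0$, so $x^k=u^k+O(\gamma|u^k|)$. Since $v^k=-i\gamma\mu q^k$, Lemma \ref{lem-basic}(b) gives
\[
 e^k=u^k\big(-i\gamma\mu+O(\gamma^2)\big),\qquad \Delta u^k=u^k\big(i\lambda\gamma\mu+O(\gamma^2)\big).
\]
In particular $u^k\ne0$ and $\Delta e^k=O(\gamma^2|u^k|)$. Hence $\Delta p^k$ and $\Delta z^k$ have the same expansion as $\Delta u^k$. It follows that
\begin{equation}\label{cancel}
 \lambda(q^k-p^k)-\epsilon\Delta p^k=O(\gamma^2|u^k|),\qquad c^k=u^k\big(\gamma^2\mu L_C+O(\gamma^3)\big).
\end{equation}
Choose the arguments of the $u^k$ so that consecutive ones differ by $O(\gamma)$, and put
\[
 \phi_k=\frac{\arg u^k}{h}+\frac{1-\epsilon}{\lambda}-k.
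\]
Modulo integers, and up to errors $O(\gamma)$, the values of $\arg(\cdot)/h$ at $p^k$, $p^{k+1}$ and $q^k$ are $\phi_k$, $\phi_k$ and $\phi_k+\epsilon/\lambda$, respectively. The contribution of the linear part of $\cD$ is controlled by \eqref{cancel}. As $\psi$ is Lipschitz, we obtain
\[
 \lambda(\cD q^k-\cD p^k)-\epsilon(\cD p^{k+1}-\cD p^k)=u^k\big(h\Psi(\phi_k)+O(\gamma^2)\big).
\]
Finally, $-\lambda v^k=i\lambda\gamma\mu(u^k-e^k)$. Substituting in \eqref{identity},
\[
 \frac{u^{k+1}}{u^k}=1+i\lambda\gamma\mu-\lambda\gamma^2\mu^2+\gamma h\Psi(\phi_k)+\lambda\gamma^2\mu L_C+O(\gamma^3).
\]
The real and imaginary parts of the logarithm give
\begin{align}
 \log\frac{|u^{k+1}|}{|u^k|}&=\frac{\lambda\gamma^2}{\kappa}\Big(\re\Psi(\phi_k)+L_C-\frac{2-\lambda}{2\kappa}\Big)+O(\gamma^3),\label{radius}\\
 \phi_{k+1}-\phi_k&=\gamma\omega(\cos\pi\xi-\cos2\pi\phi_k)+O(\gamma^2).\label{phase}
\end{align}
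If $\delta L_D=0$, then \eqref{lower} already follows from \eqref{radius}.

\medskip\noindent
{\bf Step 3: phase locking.} Let $\delta L_D>0$. For small $\gamma$, equation \eqref{phase} has three consequences. The phase moves by less than $\xi/4$ per step. It decreases when it is within $\xi/4$ of an integer. It increases by at least $c\gamma$, for a fixed $c>0$, when it is at distance at least $3\xi/4$ from all integers.

So the phase never leaves an interval $[j-\xi,j]$, $j$ an integer, once it has entered it. From $(j-1+\xi,j-\xi)$ it increases until it enters $[j-\xi,j]$, which takes $O(1/\gamma)$ steps. Hence \eqref{Psi} applies to $\phi_k$ for all but $O(1/\gamma)$ indices $k$. When it applies, the right side of \eqref{radius} is at least
\[
 -\frac{\gamma^2}{2\kappa^2}(\sigma+12\lambda\kappa\xi L_D)+O(\gamma^3)\ge-\frac{(\sigma+\eta)\gamma^2}{2\kappa^2}.
\]
Each remaining index falls short of this bound by at most $O(\gamma^2)$, for a total of $O(\gamma)$. Summing \eqref{radius} proves \eqref{lower}.
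\end{proof}

If $\sigma>0$, Theorems \ref{th-upper} and \ref{th-lower} identify the worst-case R-linear rate as $1-\sigma\gamma^2/(2\kappa^2)+o(\gamma^2)$. If $\sigma<0$, the choice $\eta=|\sigma|/2$ makes every nonzero orbit grow geometrically.

\begin{remark}
Monotonicity of just one of $\cA,\cB$ does not prevent this. By \eqref{cancel}, Step 2 is unchanged if a fixed multiple of $\cI$ is added to $\cD$ and subtracted from the other summand. Let $\cC=0$. Adding $L_D\cI$ makes $\cD$ monotone, and adding $-L_D\cI$ makes the other summand monotone. In either case the Lipschitz constant at most doubles.
\end{remark}

The problem in Theorem \ref{th-lower} depends on $\gamma$ and $\lambda$. We now remove this dependence by placing approximate copies of all these problems at different scales around one solution.

\begin{theorem}\label{th-universal}
Fix $\kappa>0$ and $L_D,L_C\ge0$. There is a planar problem satisfying {\rm(H)}, with $\cF$ Lipschitz, globally subregular with constant $\kappa$ and $\cF^{-1}(0)=\{0\}$, which has the following property. For every $\lambda\in(0,2)$ with $\sigma<0$ there is $\gamma_0>0$ such that, for all $\gamma\in(0,\gamma_0)$ and all $x^0\ne0$, neither $\{x^k\}$ nor $\{z^k\}$ converges.
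\end{theorem}

\begin{proof}
Let $\cC z=-iL_Cz$ and $\cF0=0$. For $z\ne0$, put $t=\log|z|$ and
\[
 \cF z=\frac{f_1(t)-if_2(t)}{\kappa}\,z,\qquad f_1(t)=\frac1{2+|t|},\qquad f_2(t)=\frac{3+\sin\log(2+|t|)}2.
\]
In the polar frame, the derivative of $\kappa\cF$ is almost everywhere
\[
 \begin{pmatrix}f_1+f_1'&f_2\\-f_2-f_2'&f_1\end{pmatrix}.
\]
This matrix is bounded, and its symmetric part is positive definite because $|f_1'|,|f_2'|\le f_1/2$. Thus $\cF$ is Lipschitz and maximal monotone. Also $|\cF z|\ge|z|/\kappa$. As $r\downarrow0$,
\[
 r^{-1}\cF(rz)+i\kappa^{-1}f_2(\log r)z\to0\quad\text{locally uniformly in }z.
\]

Consider the pairs $(\mu,\cD')$ in which $\mu\in[1/\kappa,2/\kappa]$ and $\cD'$ is an $L_D$-Lipschitz map with $\cD'0=0$. Under locally uniform convergence they form a compact metrizable space. Choose a sequence $(\mu_n,\cD_n)_{n\ge1}$ that has every such pair as a cluster point. Choose radii $r_n>0$ with
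\[
 f_2(\log r_n)=\kappa\mu_n,\qquad (n+1)r_{n+1}\le r_n/(2n^2).
\]
Set $\cD0=0$, and set $\cD z=(1-1/n)r_n\cD_n(z/r_n)$ on the annulus $r_n/n\le|z|\le nr_n$. If $z$ lies in this annulus and $z'$ is $0$ or lies in a later one, then $|z'|\le|z|/(2n)$. Hence
\[
 |\cD z-\cD z'|\le L_D\big((1-1/n)|z|+|z'|\big)\le L_D(|z|-|z'|)\le L_D|z-z'|.
\]
By Kirszbraun's theorem, $\cD$ extends to an $L_D$-Lipschitz map on $\mathbb{C}$. The remaining summand is $\cF-\cD-\cC$.

Now let $\sigma<0$, and let $\cT$ be the map $x^k\mapsto x^{k+1}$. Take $\gamma$ so small that Theorem \ref{th-lower} applies with $\eta=|\sigma|/2$, that $\gamma\cA$ and $\gamma\cB$ are $\frac12$-Lipschitz, and that $|\cT x|\ge|x|/2$ for all $x$. Let $\cT'$ be the iteration map of the problem in Theorem \ref{th-lower}. By \eqref{lower}, there is $j$ such that $|(\cT')^jx|\ge2|x|$ for all $x$.

Along a subsequence, the maps $r_n^{-1}\cF(r_n\cdot)$ and $r_n^{-1}\cD(r_n\cdot)$ converge locally uniformly to the operators of that problem. The resolvents of the rescaled summands then converge too, being fixed points of uniform contractions. So $r_n^{-1}\cT^j(r_n\cdot)\to(\cT')^j$ locally uniformly along this subsequence.

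Suppose that $x^0\ne0$ and $x^k\to0$. For large $n$ in the subsequence, let $k$ be the last index with $|x^k|\ge r_n$. Then $|x^k|<2r_n$, and therefore $|x^{k+j}|\ge(2-o(1))r_n$. This contradicts the choice of $k$. No other limit is possible: convergence of $\{x^k\}$ forces $v^k\to0$, hence $z^k\to0$ and $x^k\to0$. Finally, $x^k=z^k+\gamma\cB z^k$, so $\{z^k\}$ cannot converge either.
\end{proof}

\subsection{Generalized Douglas--Rachford splitting algorithm}

From now until the end of Section \ref{sec3}, $\cC=0$ and $L=L_D>0$. We first record the usual scalar test.

\begin{lemma}\label{lem-scalar}
Let $\gamma\cF$ and $\gamma\cD$ be multiplication by complex numbers $f\ne0$ and $b$, with $\re f\ge0$ and $|b|<1$. Then
\[
 x^{k+1}=(1-\lambda/\Omega)x^k,\qquad \Omega=1+b+(1-b^2)/f.
\]
No nonzero orbit converges if $\re\Omega\le\lambda/2$. For $f=i\gamma/\kappa$ and $b=-\ell e^{i\theta}$,
\begin{equation}\label{Omega}
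 \re\Omega=1-\gamma L(\cos\theta+\kappa L\sin2\theta).
\end{equation}
\end{lemma}

\begin{proof}
In either position of $\cD$, we have $z^k-y^k=fx^k/\big((1+b)(1+f-b)\big)=x^k/\Omega$. The multiplier $1-\lambda/\Omega$ differs from $1$, and its modulus is at least $1$ exactly when $\re\Omega\le\lambda/2$. Substitution gives \eqref{Omega}.
\end{proof}

Call $\gamma\in(0,1/L)$ \emph{safe} for a class of problems if $\{x^k\}$ converges for every problem in the class and every starting point.

\begin{theorem}\label{th-integer}
Consider the problems satisfying {\rm(H)} with $\cC=0$ and $\cF$ globally subregular with constant $\kappa$.
\begin{description}
\item[(a)] If $1/\lambda$ is an integer, there is $c>0$, depending only on $\lambda$, such that $\gamma$ is safe when $\gamma L(1+\kappa L)<c$. It is not safe when $\gamma L(1+\kappa L)\ge2$.
\item[(b)] If $1/\lambda$ is not an integer, then no $\gamma\in(0,1/L)$ is safe once $\kappa L$ exceeds a constant depending only on $\lambda$.
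\end{description}
\end{theorem}

\begin{proof}
By \eqref{Omega} with $\theta=\pi/4$, a stepsize with $\gamma\kappa L^2\ge1$ is never safe.

(a) Here $\sigma=\lambda(2-\lambda)$, so the first claim is Theorem \ref{th-upper}(b). For the second, $\gamma L<1$ and $\gamma L(1+\kappa L)\ge2$ imply $\gamma\kappa L^2>1$.

(b) By scaling the operators and the stepsize, we may take $L=1$. Since $\delta>0$, some constant $\kappa_0$ gives $\sigma<0$. By Theorem \ref{th-lower}, there is $\gamma_0>0$ such that no $\gamma<\gamma_0$ is safe for any $\kappa\ge\kappa_0$. If also $\kappa\ge1/\gamma_0$, all other stepsizes satisfy $\gamma\kappa\ge1$.
\end{proof}

For monotone summands, \cite{SP15} shows that subregularity can replace strong monotonicity. Here the two hypotheses behave differently. Under strong monotonicity every $\lambda$ has safe stepsizes, but their order still depends on whether $1/\lambda$ is an integer.

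\begin{theorem}\label{th-strong}
Consider the problems satisfying {\rm(H)} with $\cC=0$ and $\cF$ strongly monotone with constant $\alpha\in(0,L]$. Let $\nu=1/3$ if $1/\lambda$ is an integer, and $\nu=1$ otherwise. There is $c>0$, depending only on $\lambda$, such that:
\begin{description}
\item[(a)] if $\gamma L\le c(\alpha/L)^\nu$, then $\gamma$ is safe and the convergence is R-linear;
\item[(b)] if $c^{-1}(\alpha/L)^\nu\le\gamma L<1$, then $\gamma$ is not safe.
\end{description}
\end{theorem}

\begin{proof}
(a) In \eqref{distance} we now have $\zeta^k=z^*$ and $\langle v^k,q^k-z^*\rangle\ge\gamma\alpha\|q^k-z^*\|^2$. Since $d_k\le\|q^k-z^*\|+O(W_k)$,
\[
 d_k\|g^k\|\le\gamma\alpha\|q^k-z^*\|^2+\frac{\|g^k\|^2}{4\gamma\alpha}+O(\ell W_k^2).
\]
By \eqref{g}, $\|g^k\|^2=O(\ell^2V_k^2+\ell^2(\delta+\ell)^2W_k^2)$. So \eqref{descent} holds with $\lambda(2-\lambda)$ in place of $\sigma$ and with
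\[
 m=1+\ell L/\alpha,\qquad \beta=\ell+\ell(\delta+\ell)^2L/\alpha.
\]
Again $m\ell^2\le\beta$, and the hypothesis gives $\beta\le5c$ for $c<1$. The first inequality of \eqref{Phi} follows as before, with a positive coefficient if $c$ is small. Also $\Phi_k$ is at most a fixed multiple of $W_k^2$, because $\cF$ is globally subregular with constant $1/\alpha$. Step 3 of the proof of Theorem \ref{th-upper} completes the argument.

(b) Take $L=1$, so that $\ell=\gamma$. In Lemma \ref{lem-scalar}, let $b=-\gamma e^{i\pi/4}$ and $f=\gamma^4/8+i\gamma^2/2$. Then
\[
 \re\big((1-b^2)\bar f\big)=-3\gamma^4/8<-|f|^2,
\]
so $\re\Omega<0$. This $\cF$ is strongly monotone with constant $\gamma^3/8$. Hence $\gamma$ is not safe if $\gamma^3\ge8\alpha$, which settles the case $\nu=1/3$.

If $\nu=1$, fix $\kappa$ with $\sigma<0$ and take $\eta=|\sigma|/2$ in Theorem \ref{th-lower}. Add $c_1\gamma\cI$ to its operator $\cF$, where $c_1=|\sigma|/(8\lambda\kappa^2)$, and keep $\cD$. This adds $c_1\gamma^2q^k$ to the formula for $v^k$. The first-order expansions in Step 2 and equation \eqref{phase} are unchanged, and \eqref{radius} acquires the term $-\lambda c_1\gamma^2$. So all nonzero orbits still grow geometrically when $\gamma$ is below some $\gamma_0$ depending only on $\lambda$. Thus $\gamma<\gamma_0$ is not safe if $\alpha\le c_1\gamma$. By the linear example, $\gamma\ge\gamma_0$ is not safe if $\alpha\le\gamma_0^2\gamma/8$.
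\end{proof}

\subsection{The exact stepsize for the classical Douglas--Rachford algorithm}

For $\lambda=1$ and $\cD=\cB$, we show that the scalar test \eqref{Omega} gives the exact threshold over all problems with a unique solution, linear or not. Write $|s\wedge H|=(\|s\|^2\|H\|^2-\langle s,H\rangle^2)^{1/2}$ for the area spanned by two vectors. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem-area}
Let $\theta\in(0,\pi/4)$ and $\ell\in(0,1/2)$ satisfy $\cos2\theta=2\ell\cos^3\theta$. If $\|H\|\le\|P\|\le\|s\|$ and $\|P-\ell H\|\le\|s-\ell P\|$, then
\[
 \frac{\sin\theta}{2\cos^3\theta}\,|s\wedge H|\le\|s\|^2-2\ell\langle s,P\rangle.
\]
\end{lemma}

\begin{theorem}\label{th-exact}
Assume {\rm(H)} with $\cC=0$, $\cD=\cB$ and $\lambda=1$. For $\kappa>0$, put
\[
 \gamma^*=\Big(2L\max_{\theta}\,(\cos\theta+\kappa L\sin2\theta)\Big)^{-1}.
\]
\begin{description}
\item[(a)] Let $\gamma<\gamma^*$ and $\cF^{-1}(0)=\{z^*\}$, and let $\cF$ be metrically subregular at $(z^*,0)$ with constant $\kappa$. Then $z^k\to z^*$ Q-linearly for all $x^0$ near $x^*$. If the subregularity is global, this holds for all $x^0$.
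\item[(b)] Let $\gamma^*\le\gamma<1/L$. There is a linear planar problem, with unique solution $0$ and $\cF$ globally subregular with constant $\kappa$, on which no nonzero orbit converges.
\end{description}
\end{theorem}

\begin{proof}
Part (b) is Lemma \ref{lem-scalar} with a maximizing $\theta$.

For (a), note that $\gamma<\gamma^*$ gives $\ell<1/2$. By continuity, some $\theta\in(0,\pi/4)$ satisfies $\cos2\theta=2\ell\cos^3\theta$. Put $\chi=\gamma\kappa L^2$. The condition $\gamma<\gamma^*$ gives $2\chi\sin2\theta<1-2\ell\cos\theta=\tan^2\theta$, that is,
\[
 \chi<\chi^*:=\frac{\sin\theta}{4\cos^3\theta}.
\]
Write $z,y,v,z^+$ for $z^k,y^k,v^k,z^{k+1}$. Since $x^k=z+\gamma\cB z$, the update reads $z^+-y=\gamma(\cB z-\cB z^+)$. Define $s,P,H$ by
\[
 s=z-z^+,\qquad \ell P=y-z^+,\qquad \ell^2H=\gamma(\cB z^+-\cB y).
\]
Then $z-y=s-\ell P$, $\gamma(\cB y-\cB z)=\ell(P-\ell H)$ and $v=s-\ell^2H$. The Lipschitz inequalities for $\cB$ at the three pairs among $z,y,z^+$ are exactly the hypotheses of Lemma \ref{lem-area}.

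Suppose that $y\in U$. Then $\|y-z^*\|\le(\kappa/\gamma)\|v\|$, and monotonicity gives $\langle v,y-z^*\rangle\ge0$. Moreover $\langle s,v\rangle\ge(1-\ell^2)\|s\|^2$. If $v\ne0$, we may therefore write $s$ as a nonnegative multiple of $v$ plus a vector of norm $|s\wedge v|/\|v\|$. This gives
\[
 \langle s,y-z^*\rangle\ge-(\kappa/\gamma)|s\wedge v|=-\chi|s\wedge H|.
\]
The same bound holds if $v=0$, since then $s=0$. By Lemma \ref{lem-area},
\begin{align*}
 \|z-z^*\|^2-\|z^+-z^*\|^2
 &=\|s\|^2-2\ell\langle s,P\rangle+2\langle s,y-z^*\rangle\\
 &\ge(1-\chi/\chi^*)\big(\|s\|^2-2\ell\langle s,P\rangle\big)\\
 &\ge(1-\chi/\chi^*)(1-2\ell)\|s\|^2.
\end{align*}
Finally, $\|z-z^*\|\le\|y-z^*\|+\|z-y\|\le2(1+\kappa/\gamma)\|s\|$. So the distance to $z^*$ shrinks by a fixed factor. The point $y$ is a Lipschitz function of $z$ and equals $z^*$ when $z=z^*$. Hence the condition $y\in U$ persists if $z^0$ is close enough to $z^*$.
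\end{proof}

As $\kappa\to0$, the threshold $\gamma^*$ tends to $1/(2L)$, which is the bound of Themelis and Patrinos \cite{TP20} for nonconvex minimization. As $\kappa L\to\infty$, it is asymptotic to $1/(2\kappa L^2)$. So, in contrast with Tseng's method, no stepsize chosen from $L$ alone is safe for all monotone sums.

\section{Toy examples}

We first describe the good relaxation parameters of DRS. For $\cC=0$, the condition $\sigma>0$ is equivalent to
\[
 4\kappa L\,\tau(1-\tau)<2N+2\tau-1.
\]
For $\kappa L=5$ this reads $20\tau^2-18\tau+2N-1>0$. With endpoints rounded to three decimals, it holds exactly for
\[
 \lambda\in(0,\,0.373)\cup(0.450,\,0.543)\cup(0.944,\,1.050).
\]
On the single problem of Theorem \ref{th-universal}, small stepsizes therefore give global linear convergence for $\lambda=\frac13,\frac12,1$. They give convergence from no nonzero starting point for $\lambda=0.4,\,0.9,\,1.1$.

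The maximum in Theorem \ref{th-exact} is attained at the acute angle with
\[
 \sin\theta=\frac{\sqrt{1+32\kappa^2L^2}-1}{8\kappa L}.
\]
For $\kappa L=5$ this gives $\gamma^*\approx0.0874/L$.

Next we illustrate the term $L_C$ in \eqref{sigma}. Take FBS with $\cF z=-iz/\kappa$, $\cC z=(c_1-ic_2)z$ and $\cA=\cF-\cC$, where $c_1,c_2\ge0$. A direct calculation gives
\[
 x^{k+1}=(1-\lambda/\Omega)x^k,\qquad \Omega=1-\kappa c_2+i\kappa(1-\gamma c_1)/\gamma.
\]
For every stepsize allowed by (H), the nonzero orbits converge if and only if $\kappa c_2<1-\lambda/2$. When $c_1=0$, this is the condition $\sigma>0$. When $c_1>0$, the operator $\cC$ is cocoercive, so cocoercivity alone does not remove the restriction.

\section{Conclusion}

For constant relaxation and small stepsizes, the monotonicity assumptions of \cite{SP15} can be moved from the summands to the composite operator when $\sigma>0$, and they cannot when $\sigma<0$. The resulting convergence is local under metric subregularity and global under a global error bound. For DRS, this imposes no restriction on $\kappa L$ precisely when $1/\lambda$ is an integer. We have not treated the case $\sigma=0$ or variable relaxation parameters. For $\lambda=1/N$ with $N\ge2$, we have determined the largest safe stepsize only up to a factor depending on $N$.

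\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{lem-defined}.}
The operators $L\cI+\cD$ and $\cF+(L\cI-\cD-\cC)$ are maximal monotone. Moreover
\[
 \cI+\gamma\cD=(1-\ell)\cI+\gamma(L\cI+\cD),\qquad
 \cI+\gamma(\cF-\cD-\cC)=(1-\ell)\cI+\gamma(\cF+L\cI-\cD-\cC).
\]
So both resolvents in \eqref{method} are everywhere defined and $(1-\ell)^{-1}$-Lipschitz. In either position of $\cD$, we have $x^*\in z^*+\gamma\cB z^*$ and $2z^*-x^*-\gamma\cC z^*\in z^*+\gamma\cA z^*$. This proves the last claim. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{lem-basic}.}
(a) If $\cD=\cB$, then \eqref{method} gives
\[
 x^k=u^k+\gamma\cD p^k,\qquad e^k-\gamma\cD p^k-\gamma\cC z^k\in\gamma\cA q^k.
\]
If $\cD=\cA$, it gives
\[
 x^k=u^k-\gamma\cD p^k-\gamma\cC z^k,\qquad e^k-\gamma\cD p^k-\gamma\cC z^k\in\gamma\cB q^k.
\]
Adding $\gamma(\cD+\cC)q^k$ to the inclusion yields $v^k\in\gamma\cF q^k$. Substituting the formula for $x^k$ and the definition of $v^k$ into $\Delta x^k=-\lambda e^k$ yields \eqref{identity}.

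(b) The first estimate follows from $\|v^k-e^k\|\le\ell\|e^k\|$. Both $\|\Delta p^k\|$ and $\|\Delta z^k\|$ are at most $\|\Delta u^k\|+2\|e^k\|+2\|e^{k+1}\|$. Hence \eqref{identity} gives
\[
 \Delta u^k+\lambda v^k=O\big(\ell(\|\Delta u^k\|+\|v^k\|+\|\Delta v^k\|)\big).
\]
For small $\ell$, the term $\|\Delta u^k\|$ on the right can be absorbed.

(c) By (b),
\[
 \Delta q^k=\Delta u^k-\Delta e^k=-\lambda v^k-\Delta v^k+O(\ell\|v^k\|+\ell\|\Delta v^k\|).
\]
The monotonicity of $\cF$ gives $\langle\Delta v^k,\Delta q^k\rangle\ge0$. Therefore
\begin{align*}
 \|v^{k+1}\|^2-\|v^k\|^2&=2\langle v^k,\Delta v^k\rangle+\|\Delta v^k\|^2\\
 &\le-\frac{2-\lambda}{\lambda}\|\Delta v^k\|^2+O\big(\ell\|v^k\|\|\Delta v^k\|+\ell\|\Delta v^k\|^2\big).
\end{align*}
By Young's inequality, for small $\ell$ the last term is at most $\frac{2-\lambda}{2\lambda}\|\Delta v^k\|^2+O(\ell^2\|v^k\|^2)$. \hfill$\Box$

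\bigskip
\noindent{\bf Proof of Lemma \ref{lem-area}.}
Put $c=\cos\theta$ and $t=\cos2\theta=2c^2-1>0$, so that $\ell=t/(2c^3)$. Comparing the coefficients of the six inner products verifies the identity
\begin{align*}
 &\|s\|^2-2\ell\langle s,P\rangle-\frac1{8c^4}\big(\|s\|^2-2t\langle s,H\rangle+\|H\|^2\big)\\
 &\qquad=\frac{t}{4c^2}\big(\|s\|^2-\|P\|^2\big)+\Big(\frac1{4c^2}-\frac{\ell^2}2\Big)\big(\|P\|^2-\|H\|^2\big)\\
 &\qquad\quad+\frac12\big(\|s-\ell P\|^2-\|P-\ell H\|^2\big)+\frac{t}{8c^4}\|s-2cP+H\|^2.
\end{align*}
Every term on the right is nonnegative. On the other hand,
\[
 \|s\|^2-2t\langle s,H\rangle+\|H\|^2=\sin^2(2\theta)\|s\|^2+\|H-ts\|^2\ge2\sin(2\theta)\,|s\wedge H|.
\]
Since $2\sin(2\theta)/(8c^4)=\sin\theta/(2c^3)$, the lemma follows. \hfill$\Box$

\end{document}
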